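# A Short Proof of the Complexity Theorem for Multilevel Monte Carlo Approximation of Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krumscheid and Nobile bounded the cost of approximating a parametric expectation, uniformly on an interval, by interpolating multilevel Monte Carlo estimates. Their theorem assumes geometric rates for the bias, the uniform second moments of the level differences, and the sampling cost, together with suitable interpolation of a finitely smooth or analytic target. We give a short, self-contained proof of the full theorem. A Taylor expansion of the soft maximum replaces the input from Banach space theory, and one estimate at the nodes covers both regularity classes. The theorem's condition linking the three rates turns out to be unnecessary. Under additional hypotheses on the interpolation operators, the argument also covers level-dependent grids and derivatives of the single-grid estimator.

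**Key words.** multilevel Monte Carlo, parametric expectation, uniform approximation, complexity, Nemirovski's inequality

**AMS subject classifications.** 65C05, 65Y20, 60E15

## 1. Introduction.

The distribution function and the characteristic function of a random variable $Q$ both have the form $\Phi(\vartheta)=\mathbb E\,\phi(\vartheta,Q)$. When $Q$ is the output of a differential equation, one can usually sample only approximations $Q_0,Q_1,\dots$ of increasing accuracy and cost. A natural way to recover $\Phi$ on an interval is then to compute multilevel Monte Carlo estimates [3, 5, 8] at $n$ nodes and interpolate them. Giles, Nagapetyan, and Ritter [7] analyzed this approach for distribution functions and densities. Krumscheid and Nobile treated general $\phi$. Their main result [10, Thm. 2.1] bounds the cost of attaining a given mean squared error in the uniform norm, and our purpose is to prove it more simply.

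Two features separate the problem from the scalar one: variances do not add in the maximum norm, and every sample must be evaluated at $n$ nodes. For the first, the proof in [10] quotes an inequality from probability in Banach spaces [11, 12], which Heinrich [8] had used in a multilevel setting. For the second, it locates the level at which sampling becomes more expensive than evaluation and distinguishes cases according to the position of that level. It then compares the cost of rounding the sample sizes with the leading terms, using a condition on the rates. The argument is carried out for finitely smooth $\Phi$ and again for analytic $\Phi$.

The closest later treatment known to us is [1, Prop. 3.1]. It is restricted to cubic splines, omits the evaluation cost, and quotes the same inequality. The recent general analysis [9] also works with Banach space type constants.

The proof below quotes none of these results, and it dispenses with the crossover level, the comparison of rounding terms, and the second pass. Its probabilistic part is one observation: adding an independent centered vector $X$ increases the root mean square of the soft maximum by at most $\mathbb E\|X\|_{\ell^\infty}^2$. No symmetrization, truncation, or tail estimate is needed. The two kinds of cost are then separated by $\sqrt{a+b}\le\sqrt a+\sqrt b$, and rounding costs at most a factor of two. Regularity enters only in the last step, through the choice of two numbers.

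Several ingredients are borrowed. The variance bound we prove is known as Nemirovski's inequality, and three approaches to it are compared in [4]. Adding one summand at a time is Nemirovski's scheme, which uses the square of an $\ell^p$ norm [4, sect. 2]. Taylor expansion of the soft maximum is a familiar device; see Chatterjee [2]. We have not seen the two combined as in (6) below. The formula for the sample sizes is the classical one [3, 5], also used in [10]. Finally, it is well known in the scalar theory that a second moment rate implies a bias rate; see [6].

Section 2 recalls the estimator and contains the theorem and its complete proof. Sections 2.1 and 2.2 are supplements that apply the argument to level-dependent grids and to derivatives. Section 3 concludes.

## 2. Uniform approximation of parametric expectations.

The setting is that of [10]. Let $\Theta\subset\mathbb R$ be a compact interval and $\phi\colon\Theta\times\mathbb R\to\mathbb R$. Let $Q,Q_0,Q_1,\dots$ be real random variables on one probability space, where $Q_\ell$ has discretization parameter $h_\ell=s^{-\ell}h_0$ with $s>1$. With the convention $\phi(\cdot,Q_{-1})=0$, put

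$$\Phi=\mathbb E\,\phi(\cdot,Q),\qquad \Phi_\ell=\mathbb E\,\phi(\cdot,Q_\ell),\qquad \Delta_\ell=\phi(\cdot,Q_\ell)-\phi(\cdot,Q_{\ell-1}).$$

We write $|\cdot|$ for the maximum norm on $\mathbb R^n$ and $\|\cdot\|$ for the norm of $L^\infty(\Theta)$. For nodes $\theta\in\Theta^n$, the vector of nodal values of $f$ is $f(\theta)$. Constants hidden in $\lesssim$ may depend on the problem, but not on tolerances, levels, sample sizes, or nodes and their number.

Given $L\in\mathbb N_0$, sample sizes $N=(N_0,\dots,N_L)\in\mathbb N^{L+1}$, and a linear extension operator $\mathcal I_n\colon\mathbb R^n\to L^\infty(\Theta)$ associated with $\theta$, the estimator is

$$\hat\Phi=\mathcal I_n\bar\Phi,\qquad \bar\Phi=\sum_{\ell=0}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}\Delta_\ell^{(i)}(\theta). \tag{1}$$

Here the $\Delta_\ell^{(i)}$ are copies of $\Delta_\ell$, independent over all $i$ and $\ell$. The error is measured by $\operatorname{MSE}(\hat\Phi)=\mathbb E\|\hat\Phi-\Phi\|^2$. One of the following assumptions will be imposed for all $n\ge2$ and $x\in\mathbb R^n$.

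**Assumption A1 (finite smoothness).** *For some $k\in\mathbb N_0$ we have $\Phi\in C^{k+1}(\Theta)$ and*

$$\|\Phi-\mathcal I_n\Phi(\theta)\|\lesssim n^{-(k+1)},\qquad \|\mathcal I_nx\|\lesssim|x|,\qquad \operatorname{cost}(\mathcal I_n)\lesssim n.$$

**Assumption A2 (analyticity).** *The function $\Phi$ is analytic in $\Theta$ and, for some $\rho>1$,*

$$\|\Phi-\mathcal I_n\Phi(\theta)\|\lesssim\rho^{-n},\qquad \|\mathcal I_nx\|\lesssim\ln(n)|x|,\qquad \operatorname{cost}(\mathcal I_n)\lesssim n\ln n.$$

The model cases are spline and Chebyshev interpolation. An evaluation of $\phi$ has bounded cost, and a sample of $(Q_\ell,Q_{\ell-1})$ costs $\mathfrak c_\ell$. The total cost therefore satisfies

$$\mathfrak C(\hat\Phi)\lesssim\sum_{\ell=0}^LN_\ell(n+\mathfrak c_\ell)+\operatorname{cost}(\mathcal I_n).$$

For rates $\alpha,\beta,\gamma>0$ and $0<\delta<\ln2$, we abbreviate the three usual regimes by

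$$R_\gamma(\delta)=\begin{cases}1,&\beta>\gamma,\\ \ln(\delta^{-1})^2,&\beta=\gamma,\\ \delta^{-(\gamma-\beta)/\alpha},&\beta<\gamma.\end{cases}$$

They come from summing a geometric progression:

$$\sum_{\ell=0}^Ls^{(\gamma-\beta)\ell/2}\lesssim R_\gamma(\delta)^{1/2}\qquad\text{whenever }s^{\alpha L}\le\delta^{-1}. \tag{2}$$

Throughout, $\lambda=\ln(\varepsilon^{-1})$ and $a^+=\max(a,0)$. The following result is [10, Thm. 2.1] without its hypothesis $2\alpha\ge\min(\beta,\gamma)$.

**Theorem 2.1.** *Let $\alpha,\beta,\gamma>0$ be such that, for all $\ell\in\mathbb N_0$,*

(i) $\sup_\Theta|\Phi-\Phi_\ell|\lesssim h_\ell^{\alpha}$;

(ii) $\mathbb E\sup_\Theta|\Delta_\ell|^2\lesssim h_\ell^{\beta}$;

(iii) $\mathfrak c_\ell\lesssim h_\ell^{-\gamma}$.

*If Assumption A1 or A2 holds, then for every $\varepsilon>0$ one can choose $L$, $n$, and $N$ so that $\operatorname{MSE}(\hat\Phi)\lesssim\varepsilon^2$, at the following cost. Under A1, for $\varepsilon<e^{-1}$,*

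$$\mathfrak C(\hat\Phi)\lesssim\varepsilon^{-2-\frac1{k+1}}\lambda+\varepsilon^{-2}\lambda\,R_\gamma(\varepsilon). \tag{3}$$

*Under A2, for $\varepsilon<\min(\rho^{-1},\ln2)$,*

$$\mathfrak C(\hat\Phi)\lesssim\varepsilon^{-2}\lambda^4+\varepsilon^{-2}\lambda^{3+(\gamma-\beta)^+/\alpha}R_\gamma(\varepsilon). \tag{4}$$

*Proof. Step 1: sums of independent vectors.* Let $n\ge2$, and let $X_1,\dots,X_M$ be independent centered random vectors in $\mathbb R^n$ with $V=\sum_i\mathbb E|X_i|^2<\infty$. We show that

$$\mathbb E|X_1+\dots+X_M|^2\le4\ln(2n)\,V. \tag{5}$$

The soft maximum $F(x)=\ln\sum_{j=1}^n(e^{x_j}+e^{-x_j})$ satisfies $F(x)\ge|x|$ and $F(x)\ge F(0)=\ln(2n)>1$. The first two derivatives of $g(u)=F(x+uy)$ are the mean and the variance of the $2n$ numbers $\pm y_j$ under the probability weights $e^{\pm(x_j+uy_j)-g(u)}$. Hence $|g'|\le|y|$ and $g''\le|y|^2$. By Taylor's formula, $D=F(x+y)-F(x)$ satisfies $D^2\le|y|^2$ and $D\le\nabla F(x)\cdot y+\frac12|y|^2$. Expanding $(F(x)+D)^2$ gives

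$$F(x+y)^2\le F(x)^2+2F(x)\nabla F(x)\cdot y+\big(F(x)+1\big)|y|^2. \tag{6}$$

Put $Z_i=X_1+\dots+X_i$ and $a_i=(\mathbb EF(Z_i)^2)^{1/2}$, which is finite because $F$ is Lipschitz. Take expectations in (6) with $x=Z_{i-1}$ and $y=X_i$. By independence, the linear term vanishes and the last term factorizes. Since $F+1\le2F$,

$$a_i^2\le a_{i-1}^2+2a_{i-1}\mathbb E|X_i|^2\le\big(a_{i-1}+\mathbb E|X_i|^2\big)^2.$$

Thus $\mathbb E|Z_M|^2\le a_M^2\le(\ln(2n)+V)^2$. This is (5) when $V=\ln(2n)$. Any $V>0$ reduces to that case by scaling, and $V=0$ is trivial.

*Step 2: estimation at the nodes.* We show that for any $n\ge2$, $\theta\in\Theta^n$, and $0<\delta<\ln2$ there are $L$ and $N$ with

$$\mathbb E|\bar\Phi-\Phi(\theta)|^2\lesssim\delta^2,\qquad \sum_{\ell=0}^LN_\ell(n+\mathfrak c_\ell)\lesssim\delta^{-2}\ln(2n)\big(n+R_\gamma(\delta)\big). \tag{7}$$

We may assume $2\alpha\ge\beta$. Indeed, (i) gives $\Phi-\Phi_\ell=\sum_{j>\ell}\mathbb E\Delta_j$, which is uniformly $O(h_\ell^{\beta/2})$ by (ii). So (i) holds with $\max(\alpha,\beta/2)$ in place of $\alpha$, and raising $\alpha$ does not increase $R_\gamma$.

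Set $v_\ell=s^{-\beta\ell}$, $w_\ell=n+s^{\gamma\ell}$, and $t=\delta^{-2}\ln(2n)$, and choose

$$L=\big\lfloor\alpha^{-1}\log_s\delta^{-1}\big\rfloor,\qquad S=\sum_{\ell=0}^L\sqrt{v_\ell w_\ell},\qquad N_\ell=\Big\lceil tS\sqrt{v_\ell/w_\ell}\,\Big\rceil. \tag{8}$$

The number being rounded up is at least $tv_\ell\ge\delta^{-2}s^{-2\alpha L}\ge1$, so rounding at most doubles it. Therefore

$$\sum_{\ell=0}^L\frac{v_\ell}{N_\ell}\le\frac1t,\qquad \sum_{\ell=0}^LN_\ell w_\ell\le2tS^2.$$

The vector $\bar\Phi-\Phi_L(\theta)$ is the sum of the independent centered vectors $N_\ell^{-1}(\Delta_\ell^{(i)}-\mathbb E\Delta_\ell)(\theta)$. By (ii), each has mean square norm $\lesssim v_\ell/N_\ell^2$. Thus (i) and (5) yield

$$\mathbb E|\bar\Phi-\Phi(\theta)|^2\lesssim s^{-2\alpha L}+\ln(2n)/t\lesssim\delta^2.$$

For the cost, (iii) gives $n+\mathfrak c_\ell\lesssim w_\ell$, and by (2),

$$S\le\sqrt n\sum_{\ell=0}^\infty s^{-\beta\ell/2}+\sum_{\ell=0}^Ls^{(\gamma-\beta)\ell/2}\lesssim\sqrt n+R_\gamma(\delta)^{1/2}.$$

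This proves (7).

*Step 3: extension to the interval.* It suffices to treat $\varepsilon$ in the ranges stated for (3) and (4), since for larger $\varepsilon$ the parameters of a smaller tolerance can be reused. Apply (7) with

$$n=\big\lceil\varepsilon^{-1/(k+1)}\big\rceil,\quad\delta=\varepsilon\quad\text{under A1};\qquad n=\big\lceil\log_\rho\varepsilon^{-1}\big\rceil,\quad\delta=\frac{\varepsilon}{\ln(2n)}\quad\text{under A2}.$$

In either case $n\ge2$, and both terms on the right of

$$\Phi-\hat\Phi=\big(\Phi-\mathcal I_n\Phi(\theta)\big)+\mathcal I_n\big(\Phi(\theta)-\bar\Phi\big) \tag{9}$$

have mean square norm $\lesssim\varepsilon^2$. Applying $\mathcal I_n$ costs $\lesssim n\ln(2n)$, so the cost bound in (7) holds for $\mathfrak C(\hat\Phi)$ as well. Under A1 we have $\ln(2n)\lesssim\lambda$, which gives (3). Under A2 we have $\ln(2n)\le n\lesssim\lambda$, hence $\delta^{-1}\lesssim\varepsilon^{-1}\lambda$ and $\ln(\delta^{-1})\lesssim\lambda$, which gives (4). ∎

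*Remark 2.1.* In [10, Rem. 2.2], dropping the condition $2\alpha\ge\min(\beta,\gamma)$ is paid for with an additional cost term. Step 2 avoids that term because (ii) bounds the second moment of $\Delta_\ell$, and not only its variance.

*Remark 2.2.* Step 1 also yields the asymptotically optimal constant in (5). Write $a=\ln(2n)$. The Taylor bound on $D$ gives $\mathbb EF(Z_i)\le a+\frac12\sum_{j\le i}\mathbb E|X_j|^2$. Using this in (6) and summing over $i$, we obtain

$$\mathbb EF(Z_M)^2\le a^2+(a+1)V+V^2/4.$$

Scaling to $V=2a$ replaces $4\ln(2n)$ in (5) by $2\ln(2n)+1$. Vectors of independent random signs show that any valid constant is at least $(2-o(1))\ln n$; see [4, Ex. 1.2].

### 2.1. An estimator with level-dependent grids.

The refined estimator of [10] saves evaluations by using fewer nodes on coarse levels. Let $\theta^\ell$ be the nodes of $\mathcal I_{n_\ell}$, and put $I_\ell f=\mathcal I_{n_\ell}f(\theta^\ell)$ and $I_{-1}=0$. The estimator is

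$$\tilde\Phi=\sum_{\ell=0}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}Y_\ell^{(i)},\qquad Y_\ell=I_\ell\phi(\cdot,Q_\ell)-I_{\ell-1}\phi(\cdot,Q_{\ell-1}),$$

with independent copies $Y_\ell^{(i)}$ of $Y_\ell$. When all grids coincide it reduces to (1). The bound for analytic $\Phi$ in [10, Thm. 2.2] is weaker than (4), so only finite smoothness needs attention.

Fix $\nu_1\ge0$ and $\nu_2$ with $\nu=\nu_2-2\nu_1>0$. For $0<\varepsilon<e^{-1}$ set

$$L=\big\lfloor\alpha^{-1}\log_s\varepsilon^{-1}\big\rfloor,\qquad r=\max\Big\{1,\varepsilon^{\frac\beta{\alpha\nu}-\frac1{k+1}}\Big\},\qquad \kappa_\ell=\min\Big\{rs^{\beta\ell/\nu},\varepsilon^{-\frac1{k+1}}\Big\}.$$

Obtain $n_\ell$ from $\kappa_\ell$ by any fixed rounding rule with $\max(2,\kappa_\ell)\le n_\ell\le3\kappa_\ell$, which allows nested dyadic grids. Up to constant factors, these are the node numbers of [10], capped at the number needed for the interpolation error.

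**Theorem 2.2.** *Assume A1 and* (i)–(iii), *with $2\alpha\ge\min(\beta,\gamma)$. Let $\psi_\ell=\phi(\cdot,Q_\ell)-\Phi_\ell$. Suppose that the grids just defined satisfy, uniformly in $\varepsilon$ and $1\le\ell\le L$,*

(iv) $\|g\|\lesssim n_\ell^{\nu_1}\|g\|_{L^2(\Theta)}$ *for all $g$ in the range of $I_\ell-I_{\ell-1}$;*

(v) $\mathbb E\|(I_\ell-I_{\ell-1})\psi_{\ell-1}\|_{L^2(\Theta)}^2\lesssim n_\ell^{-\nu_2}$.

*Then for $0<\varepsilon<e^{-1}$ one can choose $N$ so that $\operatorname{MSE}(\tilde\Phi)\lesssim\varepsilon^2$ and*

$$\mathfrak C(\tilde\Phi)\lesssim\varepsilon^{-2}\lambda^2\big(rR_{\beta/\nu}(\varepsilon)+R_\gamma(\varepsilon)\big). \tag{10}$$

*Proof.* We have $\mathbb E\tilde\Phi=I_L\Phi_L$ and $n_L\gtrsim\varepsilon^{-1/(k+1)}$. Hence $\|\Phi-\mathbb E\tilde\Phi\|\lesssim\varepsilon$ by A1 and (i). With $\psi_{-1}=0$, write

$$Y_\ell-\mathbb EY_\ell=I_\ell(\Delta_\ell-\mathbb E\Delta_\ell)+(I_\ell-I_{\ell-1})\psi_{\ell-1}.$$

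By A1, (ii), and (5), an average of $N_\ell$ independent copies of the first term has mean square norm $\lesssim\lambda v_\ell/N_\ell$. The second term vanishes if $\ell=0$ or $\kappa_\ell=\kappa_{\ell-1}$. Otherwise $n_\ell\ge s^{\beta(\ell-1)/\nu}$. Then (iv), (v), and additivity of variances in $L^2(\Theta)$ show that its average has mean square norm $\lesssim n_\ell^{-\nu}/N_\ell\lesssim v_\ell/N_\ell$. There are $L+1\lesssim\lambda$ levels, so the Cauchy–Schwarz inequality gives

$$\operatorname{MSE}(\tilde\Phi)\lesssim\varepsilon^2+\lambda^2\sum_{\ell=0}^Lv_\ell/N_\ell.$$

Define $S$ and $N_\ell$ as in (8), now with $w_\ell=n_\ell+s^{\gamma\ell}$ and $t=\varepsilon^{-2}\lambda^2$. The error is then $\lesssim\varepsilon^2$, and the cost is $\lesssim tS^2+\sum_\ell w_\ell$. Since $\sqrt{w_\ell}\le\sqrt{3r}\,s^{\beta\ell/(2\nu)}+s^{\gamma\ell/2}$, two applications of (2) give $S^2\lesssim rR_{\beta/\nu}(\varepsilon)+R_\gamma(\varepsilon)$. Finally, $\gamma\le2\alpha+(\gamma-\beta)^+$ implies

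$$\sum_{\ell=0}^Lw_\ell\lesssim\lambda\varepsilon^{-1}+\varepsilon^{-\gamma/\alpha}\lesssim\varepsilon^{-2}R_\gamma(\varepsilon),$$

and (10) follows. ∎

*Remark 2.3.* In the notation of [10, Thm. 2.2], $R_{\beta/\nu}(\varepsilon)=\varepsilon^{-p_2}\lambda^{p_3}$, so (10) is the bound given there without the term $\varepsilon^{-p_1}$. Condition (v) is the covariance condition of [10], written as an expectation. We have made two tacit requirements explicit. The inverse inequality (iv) must apply to differences of consecutive interpolants, which lie in the finer interpolation space when the spaces are nested. Also, both conditions must hold uniformly for the grids actually selected.

### 2.2. Estimation of derivatives.

We return to the estimator (1). Differentiation changes only the interpolation error and the factor by which nodal errors are amplified, so (7) applies unchanged. Fix $m\in\mathbb N$. Suppose that $\mathcal I_n$ maps into $C^m(\Theta)$ and that computing $(\mathcal I_nx)^{(m)}$ costs $\lesssim\operatorname{cost}(\mathcal I_n)$. The remaining assumptions of [10] are as follows.

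**Assumption A3.** *Assumption A1 holds with $k\ge m$, and*

$$\|(\Phi-\mathcal I_n\Phi(\theta))^{(m)}\|\lesssim n^{-(k+1-m)},\qquad\|(\mathcal I_nx)^{(m)}\|\lesssim n^m\|\mathcal I_nx\|.$$

**Assumption A4.** *Assumption A2 holds, and*

$$\|(\Phi-\mathcal I_n\Phi(\theta))^{(m)}\|\lesssim\rho^{-n},\qquad\|(\mathcal I_nx)^{(m)}\|\lesssim n^{2m}\|\mathcal I_nx\|.$$

**Corollary 2.3.** *In this setting, assume* (i)–(iii) *and either A3 or A4. Then one can choose $L$, $n$, and $N$ so that $\mathbb E\|\hat\Phi^{(m)}-\Phi^{(m)}\|^2\lesssim\varepsilon^2$, at the following cost. Under A3, for $0<\varepsilon<e^{-1}$ and with $q=\frac{k+1}{k+1-m}$,*

$$\mathfrak C(\hat\Phi^{(m)})\lesssim\varepsilon^{-2q}\lambda\Big(\varepsilon^{-\frac1{k+1-m}}+R_\gamma(\varepsilon^q)\Big).$$

*Under A4, for $0<\varepsilon<\min(\rho^{-1},\ln2)$,*

$$\mathfrak C(\hat\Phi^{(m)})\lesssim\varepsilon^{-2}\lambda^{4m+3}\Big(\lambda+\lambda^{(2m+1)(\gamma-\beta)^+/\alpha}R_\gamma(\varepsilon)\Big).$$

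*Proof.* Under A3, apply (7) with $n=\lceil\varepsilon^{-1/(k+1-m)}\rceil$ and $\delta=\varepsilon^q$, so that $n^m\delta\lesssim\varepsilon$. Under A4, take $n=\lceil\log_\rho\varepsilon^{-1}\rceil$ and $\delta=\varepsilon/(n^{2m}\ln(2n))$, so that $\delta^{-1}\lesssim\varepsilon^{-1}\lambda^{2m+1}$. In either case the $m$th derivatives of both terms on the right of (9) have mean square norm $\lesssim\varepsilon^2$. Substituting $n$ and $\delta$ in (7), as in Step 3, gives the costs. ∎

Corollary 2.3 implies the two statements of [10, Thm. 2.4] that concern the estimator (1). We do not treat derivatives of the estimator with level-dependent grids.

## 3. Conclusion.

The complexity theorem of [10] follows from the nodal estimate (7), which requires only the rate hypotheses (i)–(iii). That estimate also explains the form of the cost. The term $n\delta^{-2}$ pays for evaluations, the term $\delta^{-2}R_\gamma(\delta)$ is the scalar multilevel cost, and the factor $\ln(2n)$ is the value of the soft maximum at the origin. Since the proof of (7) uses no structure of $\Theta$, it remains valid for multidimensional parameter sets, where only the extension step has to be adapted.
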